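# Multinomial Logistic Bandit with Adaptive Rewards: Minimax Regret and the Limit of Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the $\widetilde O(Kd\sqrt T)$ regret of OFUL-MLogB (Zhang and Sugiyama, 2023) can be improved in the multinomial logistic bandit with $K+1$ outcomes and $d$-dimensional arms. The estimator of that algorithm never uses the reward vector, so its guarantee survives when the announced rewards in $[0,1]^K$ change in response to past outcomes. We determine the optimal regret in this setting. Suppose that the parameter norm bound $S\ge1$ is a constant, the convex hull of the arms contains the ball of radius $1/2$, and $T\ge C(Kd)^6$. If an adversary who knows the parameter may set the reward vector $M$ times, the minimax regret is
$$\widetilde\Theta\Big(d\sqrt{T\cdot\min\{M,\ 1+K/d,\ \sqrt K\}}\Big),$$
whereas obliviously changing rewards cost only $\widetilde O(d\sqrt T)$. For two arms and large $K$ and $T$, the factor $K^{1/4}$ remains necessary even when the rewards follow a public rule that has no access to the parameter. Valid optimistic estimates must overshoot by $\Omega(\sqrt{d(d+K)T})$ in total. For $K\gg d^2$, we pass this barrier with a reweighted one-pass estimator and randomized exploration.

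## 1 Introduction

In the multinomial logistic bandit (MLogB) problem [1], an arm $x\in\mathbb R^d$ produces one of $K+1$ outcomes through a softmax model, and a known vector $\rho$ assigns a reward to each outcome. The model separates what happens from what it is worth. In applications the second part often moves. A platform revises the value of each customer response after reading its logs. In reinforcement learning, the worth of the next state is a value estimate computed from earlier transitions.

Table 1 collects the known bounds, all stated for a fixed $\rho$. Zhang and Sugiyama [2] obtained $\widetilde O(Kd\sqrt T)$ regret with constant cost per round, and with the non-linearity constant $\kappa$ confined to a lower-order term. They asked for a lower bound that explains the role of $K$, and they proposed reinforcement learning as a next application. Later work [3, 4] reports a $\sqrt K$ dependence.

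**Table 1.** Leading terms of the regret, hiding logarithms and polynomial factors in $S$. Here $R=\|\rho\|_2$, and $R^2/\kappa_*$ is the reward variance of the best arm. The last four rows take rewards in $[0,1]^K$. The cost column shows only the dependence on the round $t$.

| Rewards | Result | Regret | Cost per round |
|---|---|---|---|
| fixed | MNL-UCB [1] | $\widetilde O(RKd\sqrt{\kappa T})$ | $O(t)$ |
| fixed | OFUL-MLogB [2] | $\widetilde O(RKd\sqrt T)$ | $O(1)$ |
| fixed | Lee et al. [3] | $\widetilde O(Rd\sqrt{KT})$ | intractable |
| fixed | REAL [4], finite arm set | $\widetilde O(Rd\sqrt{KT/\kappa_*})$ | $O(1)$ |
| oblivious | Theorem 6 | $\widetilde O(d\sqrt T)$ | $O(t)$ |
| adaptive | Theorem 6 | $\widetilde O(\sqrt{d(d+K)T})$ | $O(t)$ |
| adaptive | Theorem 5 | $\widetilde O(dK^{1/4}\sqrt T)$ | $O(1)$ |
| adaptive | Lower bound (Theorem 1) | $\Omega(\min\{\sqrt{d(d+K)},dK^{1/4}\}\sqrt T)$ | – |

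OFUL-MLogB solves a harder problem than the one it was stated for. Its confidence set does not involve $\rho$, and its optimistic reward [2, Proposition 1] is valid for all $\rho$ at once. Its analysis therefore allows $\rho$ to be rechosen in every round from the past outcomes. The leading term uses $\rho$ only through the reward variance, so it is $\widetilde O(Kd\sqrt T)$ for rewards in $[0,1]^K$. We find the best possible guarantee of this kind.

**Our Results.** The following statements treat $S\ge1$ as a constant.

- For arm sets whose convex hull contains the ball of radius $1/2$, and $T\ge C(Kd)^6$, we prove the lower bound $\Omega(d\sqrt{T\min\{M,1+K/d,\sqrt K\}})$. Up to order $\min\{K/d,\sqrt K\}$ changes of reward, a learner can thus do no better than restart at every change, although the outcome model never moves. The adversary here knows the parameter.
- For two arms and large $K$ and $T$, we prove an $\Omega(K^{1/4}\sqrt T)$ bound in which the reward vector is a known, deterministic function of the learner's own history.
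- We match both bounds up to logarithms, with $\kappa$ only in a lower-order term. We also show that the usual analysis of optimism cannot reach the optimal rate when $K\gg d^2$.

The change of rewards is essential to these lower bounds. For a fixed reward vector and constant $S$, our upper bound has no polynomial factor of $K$ in its leading term.

## 2 Lower Bounds for Multinomial Logistic Bandit

This section defines the problem and states three lower bounds. Their proofs are in Appendix B.

### 2.1 Problem Formulation

For $W\in\mathbb R^{K\times d}$ with rows $w_1,\dots,w_K$, put $w_0=0$ and
$$[p_W(x)]_k=\frac{\exp\langle w_k,x\rangle}{\sum_{j=0}^K\exp\langle w_j,x\rangle},\qquad k=0,\dots,K.$$
In round $t$, a reward vector $\rho_t\in[0,1]^K$ is announced, with $\rho_{t,0}=0$. The learner then picks $x_t\in\mathcal X$ and observes $y_t\sim p_{W_*}(x_t)$. With $r_t(x)=\rho_t^\top p_{W_*}(x)$, the regret is
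$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}r_t(x)-r_t(x_t)\Big).$$

The rewards are *adaptive* if $\rho_t$ may depend on $W_*$, on the earlier arms and outcomes, and on private randomness. They are *oblivious* if the whole sequence is fixed in advance. A *phase* is a maximal interval on which $\rho_t$ is constant. The model of [1, 2] has one phase.

### 2.2 Assumptions and Notations

We keep the assumptions of [2] on the outcome model.

**Assumption 1.** The arm set $\mathcal X$ is a fixed compact subset of the unit ball.

**Assumption 2.** $W_*\in\mathcal W=\{W:\|W\|_F\le S\}$.

**Assumption 3.** For all $W\in\mathcal W$ and $x\in\mathcal X$, the matrix $\mathrm{diag}(p)-pp^\top$ formed from entries $1,\dots,K$ of $p=p_W(x)$ has smallest eigenvalue at least $1/\kappa$.

**Other Notations.** The learner knows $S$, $\kappa$ and $T$. We take $K\ge2$ and write
$$\bar S=1+S^2,\qquad L=\log(2KdT),\qquad \Gamma=\min\{M,\ 1+K/d,\ \sqrt K\}.$$
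The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants. For $\Delta\in\mathbb R^{K\times d}$ we add a zero row with index $0$, so that $\Delta x\in\mathbb R^{K+1}$. Norms $\|\Delta\|_H$ refer to the vectorization of $\Delta$ in $\mathbb R^{Kd}$. We call $\mathcal X$ *rich* if its convex hull contains the centered ball of radius $1/2$. The unit sphere and its $1/2$-nets are rich.

### 2.3 The Price of Adaptive Rewards

**Theorem 1.** *Let $S\ge1$, let $\mathcal X$ be rich, and let $T\ge C(Kd)^6$. For every $M\ge1$ and every learner, there are $W_*$ with $\|W_*\|_F\le1$ and adaptive rewards in $\{0,1\}^K$ with at most $M$ phases such that*
$$\mathbb E[\mathrm{Reg}_T]\ge c\,d\sqrt{\Gamma T}.$$

**Remark 1** (Origin of the thresholds). The adversary splits time into $J$ stages. In each stage it measures the current estimation error along a secret direction and announces the signs of the result as rewards. This plants a fresh $d$-dimensional bandit inside the error. The error is large enough to hold such a bandit when $J\lesssim K/d$. Each announcement also leaks information about $W_*$, and the total leak is harmless when $J^2\lesssim K$.

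One might suspect that the bound comes entirely from the adversary's knowledge of $W_*$. The next result shows that the exponent $1/4$ needs no such knowledge.

**Theorem 2.** *Let $d=1$, $\mathcal X=\{-1,1\}$, $S\ge1$ and $K\ge C$, and let $T$ be sufficiently large in terms of $K$. There is a deterministic rule $\rho_t=f_t(x_1,y_1,\dots,x_{t-1},y_{t-1})$ such that every learner, even one who knows the rule, has $\mathbb E[\mathrm{Reg}_T]\ge cK^{1/4}\sqrt T$ for some $W_*$ with $\|W_*\|_F\le1$.*

**The Limit of Optimism.** Call a learner *optimistic* if it plays $x_t\in\arg\max_x\widetilde r_t(x)$ for an estimate $\widetilde r_t$ that is valid in the following sense. For every $t$, every $W_*\in\mathcal W$ and all adaptive rewards,
$$\Pr[\widetilde r_t\ge r_t\text{ on }\mathcal X]\ge1-1/T.$$
The regret of such a learner is usually bounded by the total overshoot of $\widetilde r_t$, as in [2, Section 2.3].

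**Theorem 3.** *Under the conditions of Theorem 1, every optimistic learner has an instance with $\|W_*\|_F\le1$ on which*
$$\sum_{t=1}^T\mathbb E\big[(\widetilde r_t(x_t)-r_t(x_t))_+\big]\ge c\sqrt{d(d+K)T}.$$

**Remark 2** (Scope). Theorem 3 covers every estimator and every bonus. It bounds what optimistic estimates can certify, and it makes no further claim about the realized regret.

## 3 Matching Algorithms

This section introduces one estimator and two ways to explore with it.

### 3.1 Statistical Concerns

Online mirror descent on the logistic loss treats all $Kd$ directions of the parameter alike, and its cumulative squared prediction error is bounded by $\widetilde O(Kd)$. In a given round, however, only about $d$ directions affect the reward. We give those directions an extra weight $\gamma$. The squared error of the predicted rewards then becomes roughly $Kd/\gamma+\gamma d$, which is of order $d\sqrt K$ at $\gamma=\sqrt K$.

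### 3.2 Algorithms and Guarantees

**Warm-up.** Take a barycentric spanner $b_1,\dots,b_{d'}\in\mathcal X$ with $d'\le d$, so that every arm is a combination of these with coefficients in $[-1,1]$ [5]. Play each $b_i$ for $\lceil C\kappa Kd^2L\rceil$ rounds. Let $\hat z_{k,i}$ be the empirical log-odds of outcome $k$ against outcome $0$ at $b_i$, and set
$$\mathcal W_0=\Big\{W\in\mathcal W:\ |\langle w_k,b_i\rangle-\hat z_{k,i}|\le\tfrac1{2d\sqrt K}\text{ for all }k,i\Big\}.$$
Testing Assumption 3 on the coordinate vectors and the all-ones vector shows that every outcome has probability at least $1/\kappa$. By the multiplicative Chernoff bound, $W_*\in\mathcal W_0$ with probability at least $1-1/(2T)$. If $\mathcal W_0$ is empty or undefined, the learner acts arbitrarily. By construction,
$$\|(W-W')x\|_\infty\le K^{-1/2}\qquad\text{for all }W,W'\in\mathcal W_0,\ x\in\mathcal X.\tag{1}$$
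We count rounds from the end of the warm-up.

**Reweighted Online Estimation.** Fix $\bar W\in\mathcal W_0$. Put the outcomes $\mathcal A=\{k\ge0:\|\bar w_k\|_2\le1\}$ into one group, and let every other outcome form its own group. There are at most $\bar S$ groups. Let $P$ be the projection on $\mathbb R^{K+1}$ that averages within groups, and define
$$q_x=Pp_{\bar W}(x),\quad A_x=\mathrm{diag}(q_x)-q_xq_x^\top,\quad\rho^\circ=(I-P)\rho,\quad\Pi_\rho=P+\frac{\rho^\circ\rho^{\circ\top}}{|\mathcal A|}.$$
We have $0\preceq\Pi_\rho\preceq I$. Moreover, $\Pi_\rho$ commutes with $A_x$, because $q_x$ is constant on groups. Define the matrix $G_\rho(x)$ and the gradient $\nabla_t$ by
$$\|\Delta\|^2_{G_\rho(x)}=\langle\Delta x,(I+\gamma\Pi_\rho)A_x\Delta x\rangle,\qquad\langle\nabla_t,\Delta\rangle=\langle p_{W_t}(x_t)-e_{y_t},(I+\gamma\Pi_{\rho_t})\Delta x_t\rangle.$$
Starting from $W_1=\bar W$ and $H_1=(1+\gamma)I$, we update with step size $\eta=3e^4$:
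$$H_{t+1}=H_t+G_{\rho_t}(x_t),\qquad W_{t+1}=\arg\min_{W\in\mathcal W_0}\ \langle\nabla_t,W\rangle+\frac1{2\eta}\|W-W_t\|^2_{H_{t+1}}.\tag{2}$$
For $\gamma=0$, $\nabla_t$ is the logistic gradient used in [2].

Exploration relies on a much smaller matrix. Let $q'_x$ be the distribution that $q_x$ induces on the groups, and define the block-diagonal matrix
$$\Psi(x)=\big((\mathrm{diag}(q'_x)-q'_xq_x'^\top)\otimes xx^\top\big)\oplus\big(q_x(\mathcal A)\,xx^\top\big).$$
Its order is $D\le2\bar Sd$, whatever $K$ is. Put $U_t=I+\sum_{s<t}\Psi(x_s)$ and $\psi_t(x)=\mathrm{tr}(U_t^{-1}\Psi(x))$.

**Theorem 4.** *There is a universal $c_0\in(0,1]$ such that the following holds, given $W_*\in\mathcal W_0$, for any way of choosing the arms.*

*(a) With $\gamma=c_0\sqrt K/\bar S$ and any adaptive rewards,*
$$\frac1\gamma\,\mathbb E\sum_{t\le T}\|W_t-W_*\|^2_{G_{\rho_t}(x_t)}\lesssim\bar S^2d\sqrt K\,L.$$

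*(b) Let $W_t^\rho$ be the iterates of (2) run with $\gamma=c_0K/\bar S$ and one fixed vector $\rho$. With probability at least $1-\delta$, for all $t\le T$ and $x\in\mathcal X$,*
$$|\rho^\top(p_{W^\rho_t}(x)-p_{W_*}(x))|\le\beta(\delta)\sqrt{\psi_t(x)},\qquad\beta(\delta)=C\bar S\sqrt{dL+\log(1/\delta)}.$$

**Randomized Exploration.** We combine part (a) with the log-determinant barrier of Foster et al. [6].

---
**Algorithm 1** Reweighted MLogB

**Input:** $\gamma=c_0\sqrt K/\bar S$ and $\alpha=(\bar S\sqrt KL/T)^{1/2}$.

1. Run the warm-up and initialize $W_1$ and $H_1$.
2. In each round, receive $\rho_t$ and set $\hat r_t(x)=\rho_t^\top p_{W_t}(x)$.
3. Let $\pi_t$ maximize $\mathbb E_\pi[\hat r_t]+\alpha\log\det(I/T+\mathbb E_\pi[\Psi])$ over distributions $\pi$ on $\mathcal X$.
4. Play $x_t\sim\pi_t$, observe $y_t$, and update by (2).
---

**Theorem 5.** *Under Assumptions 1–3 and any adaptive rewards, Algorithm 1 ensures*
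$$\mathbb E[\mathrm{Reg}_T]\lesssim\bar S^{3/2}dK^{1/4}\sqrt{TL}+\kappa Kd^3L.$$

The algorithm stores no history. For a finite arm set, each round solves two convex programs whose sizes do not grow with $t$.

**Optimistic Exploration.** Part (b) suggests playing a maximizer of
$$\widetilde r_t(x)=\min\big\{1,\ \hat r_t(x)+\beta(\delta)\sqrt{\psi_t(x)}\big\},\tag{3}$$
with $\widetilde r_t\equiv1$ during the warm-up. We consider three versions. In each, $W_t^\rho$ is computed on demand by one pass over the relevant history.

1. Write $\rho_t=\int_0^1\rho_{t,a}\,da$, where $\rho_{t,a}\in\{0,1\}^K$ indicates the entries of $\rho_t$ above $a$. At most $K+1$ distinct vectors occur. Use $\hat r_t(x)=\int_0^1\rho_{t,a}^\top p_{W_t^{\rho_{t,a}}}(x)\,da$ and $\delta=2^{-K}/(2T)$.
2. Use $\hat r_t(x)=\rho_t^\top p_{W_t^{\rho_t}}(x)$ and $\delta=1/(2T^2)$.
3. Use version 2, but reset the estimator and $U_t$ whenever $\rho_t$ changes.

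**Theorem 6.** *Under Assumptions 1–3, rule (3) ensures $\mathbb E[\mathrm{Reg}_T]\lesssim\bar S^{3/2}Ld\sqrt{\Gamma'T}+\kappa Kd^3L$, where*

- *$\Gamma'=1+K/d$ for version 1 and adaptive rewards;*
- *$\Gamma'=1$ for version 2 and oblivious rewards;*
- *$\Gamma'=M$ for version 3 and adaptive rewards with at most $M$ phases.*

*Version 1 is optimistic, and its expected total overshoot obeys the same bound.*

**Corollary 1.** *Fix $S\ge1$, let $\mathcal X$ be rich, and let $T\ge C(Kd)^6$. The minimax expected regret against adaptive rewards with at most $M$ phases lies between $c\,d\sqrt{\Gamma T}$ and $C_SLd\sqrt{\Gamma T}$, where $C_S$ depends only on $S$.*

### 3.3 Analysis

Two facts drive the upper bounds. First, the Frobenius constraint forces the outcomes in $\mathcal A$ to be nearly equally likely, with mean squared relative deviation $O(\bar S/K)$. We may therefore replace the true curvature by $A_x$, even after multiplying the resulting error by a weight $\gamma$ of order $K/\bar S$ (Lemma 1).

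Second, the form $G_\rho(x)$ depends on $x$ only through the small matrix $\Psi(x)$ (Lemma 2). The reweighted part of the gradient noise has low rank, so it accumulates like noise in $\widetilde O(d)$ dimensions, even though its direction changes with $\rho_t$.

## 4 More Discussions and Related Work

**On the Tightness of the Bounds.** Corollary 1 is tight in $d$, $K$, $M$ and $T$ up to one logarithm. We do not claim that the power of $S$, the warm-up cost, or the threshold $(Kd)^6$ is optimal. In particular, the corollary does not cover $S$ growing with $K$. For public reward rules, Theorems 2 and 5 settle the dependence on $K$ at $d=1$, and the joint dependence on $d$ remains open.

**Multinomial Logistic Bandit.** The one-step update (2) builds on [2] and on the online Newton step [7]. Restricting such an update to a set found in a warm-up follows [4, 8]. Boudart et al. [4] also state an $\Omega(Rd\sqrt{KT/\kappa_*})$ lower bound for a fixed reward vector. That statement places no bound on the parameter norm, so it does not determine the rate at fixed $S$.

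**Adaptive Preferences and Contexts.** The closest work is by Wu et al. [9] on tabular reinforcement learning with adversarial preferences. They find a price equal to the square root of the smaller of the numbers of objectives and states, and optimism attains it. Our regime $d\le K\le d^2$ is similar, but for larger $K$ the growth slows to a fourth root. Jin [10] proves an $\Omega(N^{1/4}\sqrt{dT})$ bound for linear bandits with adaptive menus of $N\le d$ actions. There the adversary chooses the features and the feedback is scalar. Here the arms are fixed, and the adversary's choice has no effect on what an arm reveals.

**Adaptive Data Analysis.** Choosing a query that correlates with earlier noise is the basic attack in adaptive data analysis [11, 12]. The integration by parts in Lemma 4 is a form of the fingerprinting, or score, argument [13, 14]. Elder [15] used error-correcting codes to obtain lower bounds against an analyst with no private knowledge. Theorem 2 uses codes for the same purpose, superposed as in [16].

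## 5 Conclusion

For bounded parameter norm, rich arm sets and long horizons, we determined the regret of the multinomial logistic bandit with adaptive rewards up to a logarithm. The factor $K$ in the guarantee of OFUL-MLogB can be lowered to $\min\{\sqrt{1+K/d},K^{1/4}\}$, and no further. It would be interesting to know whether the reweighted update also helps when the rewards are value functions in a multinomial logistic MDP.

## References

[1] S. Amani and C. Thrampoulidis. UCB-based algorithms for multinomial logistic regression bandits. NeurIPS, 2021.

[2] Y.-J. Zhang and M. Sugiyama. Online (multinomial) logistic bandit: Improved regret and constant computation cost. NeurIPS, 2023.

[3] J. Lee, S.-Y. Yun, and K.-S. Jun. Improved regret bounds of (multinomial) logistic bandits via regret-to-confidence-set conversion. AISTATS, 2024.

[4] P. Boudart, P. Gaillard, and A. Rudi. Enjoying non-linearity in multinomial logistic bandits: A minimax-optimal algorithm. arXiv:2507.05306.

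[5] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. STOC, 2004.

[6] D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

[7] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[8] L. Faury, M. Abeille, K.-S. Jun, and C. Calauzènes. Jointly efficient and optimal algorithms for logistic bandits. AISTATS, 2022.

[9] J. Wu, V. Braverman, and L. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. NeurIPS, 2021.

[10] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

[11] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

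[12] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[13] M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA, 2017.

[14] T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv, 2023.

[15] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv, 2016.

[16] A. Joseph and A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. IEEE Trans. Inf. Theory, 2012.

## A Properties of the Logistic Model

Define $F(x)$ and $F_\rho(x)$ by $\|\Delta\|^2_{F(x)}=v^\top A_xv$ and $\|\Delta\|^2_{F_\rho(x)}=v^\top\Pi_\rho A_xv$, where $v=\Delta x$. Then $G_\rho=F+\gamma F_\rho$ and $0\preceq F_\rho\preceq F\preceq I$, and $F_\rho(x)$ has rank at most $2\bar S$. Since $q=q_x$ is constant on groups,
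$$\|\Delta\|^2_{F(x)}=\mathrm{Var}_q(Pv)+q(\mathcal A)\frac{\|(I-P)v\|_2^2}{|\mathcal A|},\qquad\|\Delta\|^2_{F_\rho(x)}=\mathrm{Var}_q(Pv)+q(\mathcal A)\frac{\langle\rho^\circ,v\rangle^2}{|\mathcal A|^2}.\tag{4}$$

**Lemma 1.** *Let $W,W_*\in\mathcal W_0$ and $x\in\mathcal X$. Then $e^{-4}\le p_W(x)/q_x\le e^4$ entrywise. Put $\Delta=W-W_*$, $v=\Delta x$, $\xi=p_W(x)-p_{W_*}(x)$, $a=\|\Delta\|_{F(x)}$ and $b=\|\Delta\|_{F_\rho(x)}$. With $\epsilon=C\sqrt{\bar S/K}$,*
$$\langle\xi,v\rangle\ge e^{-4}a^2,\qquad\langle\xi,\Pi_\rho v\rangle\ge b^2-\epsilon ab,\qquad|\langle\xi,\rho\rangle|\le\sqrt2\,b+\epsilon a.$$

*Proof.* Let $p=p_{W'}(x)$ for any $W'\in\mathcal W_0$, and let $\bar p=p_{\bar W}(x)$. By (1), $|\log(p_k/\bar p_k)|\le2/\sqrt K$. Outside $\mathcal A$ we have $\bar p_k=q_k$. On $\mathcal A$, with $z_k=\langle\bar w_k,x\rangle\in[-1,1]$,
$$|\log(\bar p_k/q_k)|=|z_k-\log\mathrm{avg}_{\mathcal A}e^z|\le\min\{2,\ |z_k|+2\,\mathrm{avg}_{\mathcal A}|z|\}.$$
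This proves the ratio bound. The rows indexed by $\mathcal A$ are the shortest ones, so $\mathrm{avg}_{\mathcal A}z^2\le S^2/(K+1)$. Hence $f=p/q-1$ has mean square $\lesssim\bar S/K$ on every group.

Adding a constant to $v$ changes none of the claims, so assume $\mathbb E_qv=0$. Let $|h|\le\bar h$ entrywise, where $\bar h$ is constant on groups. Cauchy–Schwarz gives
$$|\mathrm{Cov}_p(h,v)-\mathrm{Cov}_q(h,v)|=|\mathbb E_q[fhv]-\mathbb E_p[h]\,\mathbb E_q[fv]|\lesssim\sqrt{\bar S/K}\,(\mathbb E_q\bar h^2)^{1/2}a.$$

Now $\langle\xi,h\rangle$ is the average of $\mathrm{Cov}_p(h,v)$ as $W'$ runs along the segment from $W_*$ to $W$. We use three choices of $h$.

- For $h=v$, the ratio bound gives $\mathrm{Var}_p(v)\ge e^{-4}a^2$.
- For $h=\Pi_\rho v$, we have $\mathrm{Cov}_q(h,v)=b^2$. The envelope $\bar h=|Pv|+\mathbb 1_{\mathcal A}|\langle\rho^\circ,v\rangle|/|\mathcal A|$ satisfies $\mathbb E_q\bar h^2\le2b^2$ by (4).
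- For $h=\rho$, take $\bar h=1$. Here $\mathrm{Cov}_q(\rho,v)=\mathrm{Cov}_q(P\rho,Pv)+q(\mathcal A)\langle\rho^\circ,v\rangle/|\mathcal A|$, which is at most $\sqrt2\,b$ in absolute value. ∎

**Lemma 2.** *For every $\Delta$, $\rho$ and $\gamma\ge0$, there is $\Omega\succeq0$ with $\mathrm{tr}\,\Omega\le(1+\gamma)\|\Delta\|_F^2$ such that $\|\Delta\|^2_{G_\rho(x)}=\langle\Psi(x),\Omega\rangle$ for all $x$. Moreover:*

*(i) $F(x)\preceq\psi_t(x)H_t$ for any reward sequence;*

*(ii) $G_\rho(x)\preceq\psi_t(x)H_t$ if (2) is run with the fixed vector $\rho$;*

*(iii) $\sum_{t\le T}\psi_t(x_t)\lesssim\bar SdL$.*

*Proof.* Let $\theta$ stack the group averages of the rows of $\Delta$, and let $\phi=\Delta^\top\rho^\circ/|\mathcal A|$. By (4), we may take
$$\Omega=(1+\gamma)\theta\theta^\top\oplus\big(\Delta^\top(I-P)\Delta/|\mathcal A|+\gamma\phi\phi^\top\big).$$
The trace bound follows from $\|\theta\|_2\le\|P\Delta\|_F$ and $\|\phi\|_2\le\|(I-P)\Delta\|_F$.

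For a fixed $\rho$ we have $\|\Delta\|^2_{H_t}\ge\langle U_t,\Omega\rangle$. Together with $\Psi(x)\preceq\psi_t(x)U_t$, this gives (ii). The same argument with $\gamma=0$ gives (i), because $H_t\succeq I+\sum_{s<t}F(x_s)$.

Finally, $\mathrm{tr}\,\Psi(x)\le2$ implies $U_{t+1}\preceq3U_t$. Thus $\psi_t(x_t)\le3\log(\det U_{t+1}/\det U_t)$, and these terms sum to at most $3D\log(1+2T)$. ∎

## B Omitted Proofs for Section 2

### B.1 Proof of Theorem 1

#### B.1.1 Main Proof

**A Gaussian experiment.** Let $m=\lfloor K/2\rfloor$ and $a_0=\sqrt{2/\pi}$. Given $\Theta=(\theta_1,\dots,\theta_m)$ with $\theta_i\in\mathbb R^d$, let $W(\Theta)$ have rows $w_{2i-1}=a_0\theta_i$ and $w_{2i}=-a_0\theta_i$, with any remaining row equal to zero. Write $B=\|\Theta\|_F$. A sign vector $\sigma\in\{\pm1\}^m$ encodes the reward vector that pays $1$ for outcome $2i-1$ if $\sigma_i=1$, and for outcome $2i$ otherwise. All other outcomes pay $0$.

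In the *Gaussian experiment*, each round draws an independent index $i_t\in\{0,\dots,m\}$, equal to each $i\ge1$ with probability $2/(K+1)$. If $i_t=i\ge1$, then $Y_t\sim\mathcal N(\langle\theta_i,x_t\rangle,1)$, and $y_t$ is $2i-1$ if $Y_t>0$ and $2i$ otherwise. If $i_t=0$, then $y_t$ is uniform on the unpaired outcomes. The adversary sees $Y_t$, and the learner sees only $y_t$. Define
$$v_t=\frac1m\sum_i\sigma_{t,i}\theta_i,\qquad\mathrm{Lin}_T=\sum_t\Big(\max_{x\in\mathcal X}\langle v_t,x\rangle-\langle v_t,x_t\rangle\Big).$$

We will use priors with $\mathbb EB^2\lesssim(Kd)^2/T$ and $\mathbb EB^3\lesssim(Kd)^3/T^{3/2}$. By Lemma 3, the regret of a round is $O(B)$. Passing from the logistic model to the Gaussian experiment therefore changes the expected regret by $O(T^{3/2}\mathbb EB^3)$. Linearizing the reward, and discarding the event $\|W(\Theta)\|_F>1$, each cost $O(T\,\mathbb EB^2)$. Hence some $W_*$ with $\|W_*\|_F\le1$ has
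$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac16\mathbb E[\mathrm{Lin}_T]-O((Kd)^3).$$
As $T\ge C(Kd)^6$, it suffices to show $\mathbb E[\mathrm{Lin}_T]\gtrsim d\sqrt{\Gamma T}$ in the Gaussian experiment. We condition on the learner's random seed throughout.

Let $J=\lfloor\min\{M,K/d,\sqrt K\}\rfloor$, so that $J\ge\Gamma-2$. Let $c_1$ be a small constant and $J_0=128^2/c_1$.

**The case $J<J_0$.** Take $\sigma_t\equiv(1,\dots,1)$ and $\theta_i=u$ for all $i$, where $u$ is uniform on $[-b,b]^d$ and $b^2=c_1d/T$. The Fisher information about $u$ has trace at most $T$. Richness gives $\mathbb E\max_x\langle u,x\rangle\ge\mathbb E\|u\|_2/2\ge b\sqrt d/4$. Lemma 4 gives $\mathbb E\langle u,x_t\rangle\le b^2\sqrt T/2\le b\sqrt d/8$. So $\mathbb E[\mathrm{Lin}_T]\gtrsim d\sqrt T$, which is enough in this case.

**The adversary for $J\ge J_0$.** Use $J$ stages of $n=\lfloor T/J\rfloor$ rounds, and keep the last reward vector in any leftover rounds. Set
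$$\lambda=\frac T{md},\qquad b^2=\frac{c_1d}n,\qquad\text{so that}\quad\lambda b^2\le\frac{6c_1J}K.$$
Draw the $\theta_i$ independently from $\mathcal N(0,I/\lambda)$.

At the start of a stage, let $\mathcal G$ be generated by all earlier $(x_t,y_t,Y_t)$ and by the earlier variables $u$, $g$ and extra observations defined below. We maintain the following invariant: *given $\mathcal G$, the rows are independent with laws $\mathcal N(\hat\theta_i,V^{-1})$, for a common precision matrix $V$.* Initially $V=\lambda I$. A stage has three steps.

1. Take an orthonormal eigenbasis of $V$, and let $E$ be the span of the eigenvectors with eigenvalue at most $16\lambda$. Draw $u\in E$ with independent coordinates uniform on $[-b,b]$ in this basis. Then $a:=u^\top Vu\le96c_1Jd/K\le1/2$.
2. With fresh standard normals $\zeta_i$, compute
$$g_i=u^\top V(\theta_i-\hat\theta_i)+\sqrt{1-a}\,\zeta_i,\tag{5}$$
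and announce $\sigma_i=\mathrm{sign}(g_i)$ for the whole stage.
3. After the stage, let $N_i=\sum_{t:i_t=i}x_tx_t^\top$ and $\bar N=\frac2{K+1}\sum_tx_tx_t^\top$, with sums over the stage. Put $\varepsilon=\max_i\|N_i-\bar N\|_2$. For each $i$, draw the extra observation $(\bar N+\varepsilon I-N_i)^{1/2}\theta_i+\mathcal N(0,I)$.

Each $g_i$, each $Y_t$ and each extra observation is a linear Gaussian measurement of one row, with a design determined by earlier variables. The invariant is therefore restored, with
$$V_{\rm new}=V+\frac{Vuu^\top V}{1-a}+\bar N+\varepsilon I.$$

**The precision stays small.** We bound the traces of the three increments, summed over all stages.

- The first contributes at most $512J\lambda^2db^2\le3072c_1(J^2/K)\lambda d\le\lambda d$.
- The second contributes at most $T/m=\lambda d$.
- Each $N_i-\bar N$ is a sum of martingale differences, so $\mathbb E\varepsilon^2\le\sum_i\mathbb E\|N_i-\bar N\|_F^2\le n$. The third thus contributes at most $Jd\sqrt n\le\lambda d$ in expectation.

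Hence $\mathbb E\,\mathrm{tr}\,V\le4\lambda d$ in every stage. With probability at least $1/2$ we have $\mathrm{tr}\,V\le8\lambda d$, and then $\dim E\ge d/2$.

**Regret in one stage.** Given $(\mathcal G,u)$, the vector $g$ in (5) is standard normal. So $g$ is independent of $(\mathcal G,u)$. Given $(\mathcal G,u,g)$, the rows are independent with
$$\theta_i-\hat\theta_i\sim\mathcal N(g_iu,\ V^{-1}-uu^\top).\tag{6}$$
In particular, $g$ is independent of the pair $\big(u,(\theta_i-g_iu)_{i\le m}\big)$. Write $v_t=\bar gu+v'$, where $\bar g=\frac1m\sum_i|g_i|$ and $v'=\frac1m\sum_i\sigma_i(\theta_i-g_iu)$. Independence gives
$$\mathbb E\|v'\|_2^2=\frac1{m^2}\sum_i\mathbb E\|\theta_i-g_iu\|_2^2\le\frac1{m^2}\sum_i\mathbb E\|\theta_i\|_2^2=\frac{d^2}T.\tag{7}$$

Condition on $\mathcal G$ with $\dim E\ge d/2$. Richness gives
$$\mathbb E\big[\bar g\max_x\langle u,x\rangle\big]\ge a_0b\sqrt{d/2}/4\ge b\sqrt d/8.$$
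Next, condition also on $g$ and on the indices $i_t$ of the stage, and let $n_i$ count the occurrences of $i$. The vector $u$ is still uniform on its cube, and by (6) Lemmas 4 and 5 apply. Averaging over $g$ and the indices, and using Cauchy–Schwarz,
$$\mathbb E[\bar g\langle u,x_t\rangle]\lesssim b^2\,\mathbb E\Big[\bar g\Big(\sum_in_i(1+g_i^2)\Big)^{1/2}\Big]\lesssim b^2\sqrt n=\sqrt{c_1}\,b\sqrt d.$$
For small $c_1$, the left side is at most $b\sqrt d/16$.

When $\dim E<d/2$, we use only $\max_x\langle u,x\rangle\ge\langle u,x_t\rangle$. By (7), each round of the stage adds to $\mathbb E[\mathrm{Lin}_T]$ at least
$$\frac{b\sqrt d}{32}-\frac{2d}{\sqrt T}\ge\Big(\frac{\sqrt{c_1J}}{32}-2\Big)\frac d{\sqrt T}\ge\frac{\sqrt{c_1J}}{64}\cdot\frac d{\sqrt T}.$$
Summing over the $Jn\ge T/2$ rounds completes the proof. ∎

#### B.1.2 Useful Lemmas

**Lemma 3.** *Fix $\Theta$. Every adversary of the Gaussian experiment can be run in the logistic model $W(\Theta)$ so that, for every learner, the two interactions are within total variation distance $\sqrt TB^2$. Moreover, the logistic mean reward satisfies*
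$$\Big|r_t(x)-\frac m{K+1}-\frac{a_0m}{K+1}\langle v_t,x\rangle\Big|\lesssim B^2,\qquad\text{where }\frac{a_0m}{K+1}\in\Big[\frac16,\frac12\Big].$$

*Proof.* Both claims are trivial for $B>1$, so let $B\le1$. The adversary knows $\Theta$. It can therefore draw $Y_t$ from its conditional law given $(x_t,y_t)$ in the Gaussian experiment, and only the law of $y_t$ differs.

Let $\mu_i=\langle\theta_i,x_t\rangle$ and let $\Phi$ be the normal distribution function. The paired outcomes have probabilities $2\Phi(\pm\mu_i)/(K+1)$ in the Gaussian experiment and $e^{\pm a_0\mu_i}/Z$ in the logistic model. The unpaired ones have probabilities $1/(K+1)$ and $1/Z$. Since $-1\le(\log\Phi)''\le0$, we have $0\le a_0\mu-\log(2\Phi(\mu))\le\mu^2/2$. Since $1\le\cosh z\le e^{z^2/2}$, we have $0\le\log(Z/(K+1))\le B^2/2$.

All log-likelihood ratios thus lie in $[-B^2/2,B^2/2]$, and the relative entropy per round is at most $B^4$. The chain rule and Pinsker's inequality give the first claim. The second follows by expanding $r_t(x)=\sum_i\exp(a_0\sigma_{t,i}\langle\theta_i,x\rangle)/Z$. ∎

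**Lemma 4.** *Let $u$ be uniform on a cube $[-b,b]^{d'}$ in a subspace of $\mathbb R^d$. Let the data have a positive density $p_u$ that is continuously differentiable in $u$, with $\mathbb E_u\|\nabla_u\log p_u\|_2^2\le\mathcal I$ on the cube. Then every statistic $x$ with $\|x\|_2\le1$ has $\mathbb E\langle u,x\rangle\le b^2\sqrt{\mathcal I}/2$.*

*Proof.* For each value of the data, $\int_{-b}^bu_jp_u\,du_j=\int_{-b}^b\frac{b^2-u_j^2}2\,\partial_jp_u\,du_j$. By Fubini's theorem, $\mathbb E\langle u,x\rangle=\mathbb E\sum_jx_j\frac{b^2-u_j^2}2\,\partial_j\log p_u$. Apply Cauchy–Schwarz. ∎

The next lemma is the key step. The secret $u$ affects both the means and the covariances in (6), yet one observation reveals no more about it, up to a constant, than one round of a linear bandit.

**Lemma 5.** *Fix $V\succ0$, $g\in\mathbb R^m$, and a sequence of indices $i_t$ in which $i$ occurs $n_i$ times. For $u^\top Vu\le1/2$, let $z_i\sim\mathcal N(g_iu,V^{-1}-uu^\top)$ independently. Observe $Y_t=\langle z_{i_t},x_t\rangle+\mathcal N(0,1)$, where $x_t$ is a function of the earlier observations and $\|x_t\|_2\le1$. Then the density $p_u$ of the observations satisfies*
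$$\mathbb E_u\|\nabla_u\log p_u\|_2^2\lesssim\sum_in_i(1+g_i^2).$$

*Proof.* The posterior factorizes over rows, and the scores of successive observations are martingale differences. It is therefore enough to sum the conditional Fisher informations over the observations of one row $i$. We drop the index from $z_i$ and $g_i$.

The law of $z$ is that of $\mathcal N(0,V^{-1})$ conditioned on $u^\top Vz+\mathcal N(0,1-u^\top Vu)=g$. Let $\mathcal N(\hat z,\Sigma)$ be the current posterior computed from the prior $\mathcal N(0,V^{-1})$ without this conditioning. For the next observation $(x,Y)$, set
$$f=V\hat z,\qquad Q=V-V\Sigma V,\qquad h=\frac{V\Sigma x}{\sqrt{1+x^\top\Sigma x}},\qquad\omega=\frac{Y-\langle\hat z,x\rangle}{\sqrt{1+x^\top\Sigma x}}.$$
These are functions of the data and do not involve $u$. They update as $f^+=f+h\omega$ and $Q^+=Q+hh^\top$.

If $N$ is the design matrix of the row, then $\Sigma=(V+N)^{-1}$ and $Q=N-N\Sigma N$. So $Q\preceq V$ and $Q\preceq N$. With $q=u^\top Qu$, we obtain on every path
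$$q\le\tfrac12,\qquad\sum\langle u,h\rangle^2\le\tfrac12,\qquad\sum\|h\|_2^2\le n_i,\qquad\|Qu\|_2^2\le n_i.\tag{8}$$

Before conditioning on $g$, the pair $(\omega,g)$ is Gaussian given the past. Its means are $0$ and $\langle u,f\rangle$, its variances are $1$ and $1-q$, and its covariance is $\langle u,h\rangle$. Under $p_u$, therefore, $\omega\sim\mathcal N(\mu,\nu)$ given the past, where
$$\chi=\frac{g-\langle u,f\rangle}{1-q},\qquad\mu=\langle u,h\rangle\chi,\qquad\nu=1-\frac{\langle u,h\rangle^2}{1-q}=\frac{1-q^+}{1-q}\in[\tfrac12,1].$$
Differentiating in $u$ gives
$$\nabla\mu=\chi h+\langle u,h\rangle\frac{2\chi Qu-f}{1-q},\qquad\nabla\nu=-\frac{2\langle u,h\rangle h}{1-q}-\frac{2\langle u,h\rangle^2Qu}{(1-q)^2}.$$
By (8), the trace of the conditional Fisher information is
$$\frac{\|\nabla\mu\|_2^2}\nu+\frac{\|\nabla\nu\|_2^2}{2\nu^2}\lesssim\big(\|h\|_2^2+n_i\langle u,h\rangle^2\big)(1+\chi^2)+\langle u,h\rangle^2\|f\|_2^2.$$
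Its sum over the row is $\lesssim n_i(1+\max\chi^2)+\max\|f\|_2^2$.

It remains to bound the two maxima. The update rules give
$$\chi^+=\chi-\frac{\langle u,h\rangle(\omega-\mu)}{1-q^+}.$$
So $\chi$ is a martingale that starts at $g$ and has total conditional variance at most $2$. Doob's inequality yields $\mathbb E\max\chi^2\lesssim1+g^2$. Also,
$$f=\sum h(\omega-\mu)+\sum h\langle u,h\rangle\chi.$$
The first sum is a martingale with second moment at most $n_i$. The second has norm at most $\sqrt{n_i}\max|\chi|$ by (8). Hence $\mathbb E\max\|f\|_2^2\lesssim n_i(1+g^2)$. ∎

### B.2 Proof of Theorem 2

We hide about $\sqrt K$ independent codewords in the parameter. Each is decoded at a random time, and around that time the answer to one linear question is uncertain. The rule asks that question.

**The prior.** Let $J$ be the power of two with $32J^2\le K<128J^2$. Put $\ell=16J$ and $m=J\ell$. By Hoeffding's inequality and a union bound, there is a code $\mathcal C\subset\{\pm1\}^\ell$ of size $2^J$ whose distinct words have inner product at most $\ell/2$. Let $h_0,\dots,h_{J-1}$ be the rows of a Hadamard matrix of order $J$. For amplitudes $a_j\in[1,\sqrt2]$ to be fixed below, set
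$$\theta=\varepsilon\Big(h_0\otimes\mathbf 1+\sum_{j=1}^{J-1}a_j\,h_j\otimes z_j\Big)\in\mathbb R^m,\qquad\varepsilon^2=\frac{9J(K+1)}{2mT}\asymp\frac JT,$$
where the $z_j$ are independent and uniform on $\mathcal C$. Take $w_{2i-1}=\theta_i$ and $w_{2i}=-\theta_i$ for $i\le m$, with all other rows zero. For large $T$ we have $\|W_*\|_F\le1$.

Let $\omega_t\in\mathbb R^m$ equal $x_te_i$ if $y_t=2i-1$ and $-x_te_i$ if $y_t=2i$, for $i\le m$, and zero otherwise. Whatever the learner does, the $\omega_t$ are i.i.d. given $\theta$, with $\Pr[\omega_t=\pm e_i]=e^{\pm\theta_i}/Z(\theta)$. They determine the posterior.

**The rule.** Use the clock $\tau=9Jt/T$, and cut it into stages of length $\delta=1/256$. A stage is *active* if, at its start, some event $\{z_j=z\}$ has posterior probability in $(1/4,3/4)$. In that case take the first such pair $(j,z)$ in a fixed order, and put
$$\sigma=\tfrac13\big(h_j\otimes z-\tfrac34a_j\,h_0\otimes\mathbf 1\big),\qquad\rho_{2i-1}=\frac{1+\sigma_i}2,\qquad\rho_{2i}=\frac{1-\sigma_i}2.$$
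All other rewards, and all rewards in inactive stages, are zero. In an active stage,
$$r_t(1)-r_t(-1)=\frac{2\langle\sigma,\theta\rangle}{K+1}+o(\varepsilon),\qquad\langle\sigma,\theta\rangle=\frac{\varepsilon ma_j}3\Big(\frac{\langle z,z_j\rangle}\ell-\frac34\Big).$$
So for large $T$, arm $1$ is best exactly when $z_j=z$, and the gap is at least $\varepsilon/50$.

Let $\pi_t$ be the posterior probability of $z_j=z$. Any learner errs with conditional probability at least $\pi_t(1-\pi_t)$, which is a supermartingale. With $\pi_{\rm end}$ denoting the value at the end of the stage, the Bayesian regret is
$$\gtrsim\ \varepsilon\cdot\frac TJ\cdot\mathbb E\sum_{\text{active stages}}\pi_{\rm end}(1-\pi_{\rm end}).\tag{9}$$
It suffices to show that the expectation is $\gtrsim J$ for large $T$.

**The Gaussian limit.** Put $\vartheta=\theta/(\varepsilon\sqrt m)$, which does not depend on $T$, and $Y(\tau)=\varepsilon\sqrt m\sum_{s\le t}\omega_s$. By the central limit theorem, the values of $Y$ at the stage boundaries converge in law to those of a standard Brownian motion with drift $\vartheta$. All hypotheses have the same $\|\theta\|_2$, so the posterior is proportional to $\exp(\langle\vartheta,Y(\tau)\rangle+o(1))$.

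In the limit, at any positive time, a posterior probability equals $1/4$ or $3/4$ with probability zero, being a nonconstant analytic function of a Gaussian vector. The expectation in (9) therefore converges to its value in the Brownian model.

In that model the $h_j$ are orthogonal, so the blocks $j=1,\dots,J-1$ are independent. Block $j$ is a Brownian motion in $\mathbb R^\ell$ with drift $a_jz_j/\sqrt\ell$. By Itô's formula, its posterior probabilities satisfy
$$d\pi^z=a_j\pi^z\big\langle(z-\bar z)/\sqrt\ell,\ d\widetilde B\big\rangle,$$
where $\bar z$ is the posterior mean and $\widetilde B$ is the innovation Brownian motion. They are thus continuous martingales whose quadratic variation grows at rate at most $8$.

**Decoding times.** First take amplitude $1$, and let $\tau_*$ be the first time that some codeword has posterior probability $1/2$. That codeword is correct with conditional probability $1/2$. At time $J/2$, each likelihood ratio against zero drift has second moment $e^{J/2}$ under zero drift. By Cauchy–Schwarz, any guess made by then is correct with probability at most $(e^{J/2}2^{-J})^{1/2}$. Hence
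$$\Pr[\tau_*<J/2]\le2(\sqrt e/2)^{J/2}.$$

If $\tau_*>8J$, then at time $8J$ the likelihood ratios of the wrong codewords against the true one sum to more than $1$, and so do their square roots. The drifts are at distance at least $1$ from each other, so each square root has mean at most $e^{-J}$. Hence $\Pr[\tau_*>8J]\le(2/e)^J$. For large $K$, we conclude that $\tau_*\in[J/2,8J]$ with probability at least $1/2$.

Now draw the $a_j^{-2}$ independently and uniformly from $[1/2,1]$, and treat them as known. By Brownian scaling, a block reaches posterior probability $1/2$ at time $\tau_*/a_j^2$, with $\tau_*$ independent of $a_j$. Let $p_l$ be the probability that $\tau_*\in[J/2,8J]$ and $\tau_*/a_j^2\in((l-1)\delta,l\delta]$. Then
$$p_l\le\frac{4\delta}J,\qquad\sum_{l\le8J/\delta}p_l\ge\frac12.$$

On this event, Chebyshev's inequality keeps the posterior probability inside $(1/4,3/4)$ at time $l\delta$ with probability at least $1-16\cdot8\delta=1/2$. By independence of the blocks, stage $l+1$ is active with probability at least $1-(1-p_l/2)^{J-1}\gtrsim Jp_l$. The expected number of active stages is thus $\gtrsim J$. Fix amplitudes for which this holds. The rule is now deterministic and does not depend on the learner.

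In an active stage, the conditional mean of $\pi_{\rm end}(1-\pi_{\rm end})$ is at least $3/16-8\delta>1/8$. By (9), the Bayesian regret is $\gtrsim\varepsilon T\asymp K^{1/4}\sqrt T$. ∎

### B.3 Proof of Theorem 3

The expected regret of an optimistic learner is at most its expected total overshoot plus $1$. So if $K\le C_0d$ for a large constant $C_0$, Theorem 1 gives the claim. Assume $K>C_0d$, put $h=\sqrt{Kd/T}$, and use the notation of Section B.1.

In the *null instance*, $\theta_i\sim\mathcal N(0,I/\lambda)$ and the vectors $\sigma_t$ are independent uniform signs. Fix $t$ and work in the Gaussian experiment. The *alternative* agrees with the null instance before round $t$. It then equalizes the precisions as in step 3, which yields $\mathbb E\,\mathrm{tr}\,V\le3\lambda d$. It takes $u$ along a bottom eigenvector of $V$, scaled so that $u^\top Vu=1/2$, and announces the signs of (5). These signs are uniform and independent of the past. Hence $\widetilde r_t(x_t)$ has the same law in both instances.

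Under the alternative, each of the following holds with probability at least $0.9$:

- $\|u\|_2\ge(60\lambda)^{-1/2}\gtrsim h$, by Markov's inequality;
- $\bar g\ge1/2$, by Chebyshev's inequality;
- $\|v'\|_2+B^2\le10(d/\sqrt T+K^2d^2/T)$, by (7) and Markov's inequality.

The last bound is an arbitrarily small multiple of $h$ once $C_0$ and $C$ are large. By richness and Lemma 3, $\max_xr_t(x)\ge\frac m{K+1}+ch$ with probability at least $0.7$.

Passing between the two models, and excluding $\|W(\Theta)\|_F>1$, costs probability at most $(\sqrt T+2)\mathbb EB^2\le0.1$. Validity then forces $\widetilde r_t(x_t)\ge\frac m{K+1}+ch$ with probability at least $1/2$ under the alternative, and so also under the null instance. In the logistic null instance, this event and $\|W(\Theta)\|_F\le1$ hold together with probability at least $0.4$.

In the null instance $\mathbb E\|v_t\|_2^2=d^2/T$. By Lemma 3, $r_t(x_t)\le\frac m{K+1}+ch/2$ with probability at least $0.9$. The overshoot in round $t$ is therefore at least $ch/2$, with an admissible parameter, with probability at least $0.3$. The null instance does not depend on $t$, so we may sum over $t$ and fix $\Theta$ by averaging. ∎

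## C Omitted Proofs for Section 3

Choose $c_0$ so that $\gamma\le c_0K/\bar S$ implies $\gamma\epsilon^2\le e^{-4}$ in Lemma 1. The last inequality of that lemma then gives
$$\big(\rho^\top(p_W(x)-p_{W_*}(x))\big)^2\le\frac4\gamma\|W-W_*\|^2_{G_\rho(x)}\qquad\text{for }W,W_*\in\mathcal W_0.\tag{10}$$

### C.1 Proof of Theorem 4

Write $\Delta_t=W_t-W_*$ and $G_t=G_{\rho_t}(x_t)$. Let $\mathbb E_t$ condition on everything before $y_t$, which includes $H_{t+1}$. The update (2) is a gradient step followed by a projection in the norm of $H_{t+1}$, so
$$\|\Delta_{t+1}\|^2_{H_{t+1}}\le\|\Delta_t\|^2_{H_t}+\|\Delta_t\|^2_{G_t}-2\eta\langle\nabla_t,\Delta_t\rangle+\eta^2\|\nabla_t\|^2_{H_{t+1}^{-1}}.\tag{11}$$

**Drift.** In the notation of Lemma 1,
$$\mathbb E_t\langle\nabla_t,\Delta_t\rangle\ge e^{-4}a^2+\gamma b^2-\gamma\epsilon ab\ge\tfrac12e^{-4}(a^2+\gamma b^2).$$
Therefore $2\eta\,\mathbb E_t\langle\nabla_t,\Delta_t\rangle\ge3\|\Delta_t\|^2_{G_t}$.

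**Noise.** For any $h\in\mathbb R^{K+1}$, the ratio bound in Lemma 1 gives
$$\mathbb E_t\langle p_{W_t}(x_t)-e_{y_t},h\rangle^2\le e^8\,\mathrm{Var}_{p_{W_t}(x_t)}(h)\le e^{12}h^\top A_{x_t}h.$$
Taking $h=(I+\gamma\Pi_{\rho_t})\Delta x_t$, we get
$$\mathbb E_t[\nabla_t\nabla_t^\top]\preceq C\big(F(x_t)+\gamma^2F_{\rho_t}(x_t)\big)\preceq C(1+\gamma)G_t.$$
Also, $|\langle\nabla_t,\Delta_t\rangle|\lesssim1+\gamma$ by (1), and $\|\nabla_t\|^2_{H_{t+1}^{-1}}\le2(1+\gamma)$.

We use Freedman's inequality in the following form. If $X_s\le B$ are martingale differences and $0<\theta\le1/B$, then with probability at least $1-\delta$, for all $t$,
$$\sum_{s\le t}X_s\le\theta\sum_{s\le t}\mathbb E_sX_s^2+\frac{\log(1/\delta)}\theta.$$
Apply it with $\theta=c/(1+\gamma)$ to the centered versions of the last two terms in (11). For small $c$, the first variance term is at most $\sum_s\|\Delta_s\|^2_{G_s}$, and the second is at most the sum of the conditional means. Summing (11), we obtain with probability at least $1-\delta$, for all $t\le T$,
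$$\|\Delta_{t+1}\|^2_{H_{t+1}}+\sum_{s\le t}\|\Delta_s\|^2_{G_s}\lesssim(1+\gamma)\Big(S^2+\log\frac2\delta\Big)+KdL+\gamma^2\sum_{s\le t}\mathrm{tr}\big(H_s^{-1}F_{\rho_s}(x_s)\big).\tag{12}$$
Here we used $\sum_s\mathrm{tr}(H_{s+1}^{-1}F(x_s))\le\log(\det H_{T+1}/\det H_1)\le Kd\log(1+T)$.

**Part (a).** Since $F_\rho\preceq F$ and $F_\rho$ has rank at most $2\bar S$, Lemma 2(i) and (iii) bound the last sum in (12) by $O(\bar S^2dL)$. For $\gamma=c_0\sqrt K/\bar S$ and $\delta=1/T$, the right side of (12) is $\lesssim\bar SKdL$. By (1) we always have $\|\Delta_s\|^2_{G_s}\le1+\gamma$, so the failure event adds at most $1+\gamma$ to the expectation. Dividing by $\gamma$ proves (a).

**Part (b).** Now $\gamma F_\rho\preceq G_\rho$, so Lemma 2(ii) and (iii) bound the last sum by $O(\bar S^2dL/\gamma)$. For $\gamma=c_0K/\bar S$, (12) gives
$$\|\Delta_t\|^2_{H_t}/\gamma\lesssim\bar S^2\big(dL+\log(1/\delta)\big).$$
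Combining this with (10) and Lemma 2(ii) proves (b). ∎

### C.2 Proof of Theorem 5

The warm-up and its failure event cost $O(\kappa Kd^3L)$, so assume $W_*\in\mathcal W_0$. Fix a round and put $U=I/T+\mathbb E_{\pi_t}[\Psi]$. First-order optimality of $\pi_t$ in the direction of a point mass gives
$$\hat r_t(x)+\alpha\,\mathrm{tr}(U^{-1}\Psi(x))\le\mathbb E_{\pi_t}[\hat r_t]+\alpha D\qquad\text{for all }x\in\mathcal X.\tag{13}$$

Let $\Omega_t$ be the matrix of Lemma 2 for $(\Delta_t,\rho_t)$, and put $Z_t=\frac4\gamma\langle U,\Omega_t\rangle$. By (10),
$$(\hat r_t(x)-r_t(x))^2\le\mathrm{tr}(U^{-1}\Psi(x))\,Z_t\qquad\text{and}\qquad\mathbb E_{\pi_t}(\hat r_t-r_t)^2\le Z_t.$$
The AM–GM inequality turns these into
$$r_t(x)\le\hat r_t(x)+\alpha\,\mathrm{tr}(U^{-1}\Psi(x))+\frac{Z_t}{4\alpha},\qquad\mathbb E_{\pi_t}[\hat r_t-r_t]\le\alpha+\frac{Z_t}{4\alpha}.$$
With (13), the conditional expected regret of the round is at most $\alpha(D+1)+Z_t/(2\alpha)$.

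By Lemma 2,
$$Z_t\le\frac4\gamma\,\mathbb E_{x\sim\pi_t}\|\Delta_t\|^2_{G_{\rho_t}(x)}+\frac{16(1+\gamma)S^2}{\gamma T}.$$
Theorem 4(a) thus gives $\sum_t\mathbb EZ_t\lesssim\bar S^2d\sqrt KL$. The expected regret after the warm-up is $\lesssim\alpha\bar SdT+\bar S^2d\sqrt KL/\alpha$, and the choice of $\alpha$ finishes the proof. ∎

### C.3 Proof of Theorem 6

Apply Theorem 4(b) with a union bound over the following cases:

- in version 1, the $2^K$ binary reward vectors;
- in version 2, the at most $T$ vectors of the oblivious sequence;
- in version 3, the at most $T$ possible starting rounds of a phase, conditioning each time on the history and on the vector announced in that round.

In every version, with probability at least $1-1/T$, the warm-up succeeds and $|\hat r_t-r_t|\le\beta(\delta)\sqrt{\psi_t}$ on $\mathcal X$ in all later rounds. Then $\widetilde r_t\ge r_t$, and both the regret and the overshoot of round $t$ are at most $2\beta(\delta)\sqrt{\psi_t(x_t)}$.

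By Lemma 2(iii) and Cauchy–Schwarz, the sum over $n$ rounds without a reset is $\lesssim\beta(\delta)\sqrt{\bar SdLn}$. Substituting $\delta$ gives the bounds for versions 1 and 2. For version 3, the phase lengths satisfy $\sum_j\sqrt{n_j}\le\sqrt{MT}$. The warm-up and the failure event add $O(\kappa Kd^3L)$. ∎

### C.4 Proof of Corollary 1

The lower bound is Theorem 1. For the upper bound, note that $\mathrm{Var}_p(v)\ge p_0\sum_{k\ge1}p_kv_k^2$ when $v_0=0$, and that every outcome has probability at least $e^{-2S}/(K+1)$. So Assumption 3 holds with $\kappa=e^{4S}(K+1)^2$. For $T\ge C(Kd)^6$, this gives $\kappa Kd^3L\le C_SL\sqrt T$. Finally, run Algorithm 1, version 1 or version 3, according to which of $\sqrt K$, $1+K/d$ and $M$ is smallest. ∎
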